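# Approximating Probability Distributions by Wasserstein GANs with Discriminators of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Wasserstein generative adversarial networks (WGANs) with ReLU generators and norm-constrained GroupSort discriminators. The error bound of Gao, Ng and Zhou for this model contains a discriminator approximation term, which is small only for very large discriminators. We show that this term can be deleted. For every fixed discriminator architecture, even a single sorting unit, the Wasserstein error obeys, up to a constant, their bound for the ideal discriminator class of all 1-Lipschitz functions. The target needs only a third moment, and the Lipschitz bound on the generators must be at least a fixed power of their size. For discriminators with one hidden layer, the constant is independent of the width. For width at least $2d+6$ in dimension $d$, it is independent of the depth, at the cost of a logarithm of the generator size. An optimization error $\tau$ contributes $\tau^{2/(d+3)}$, and this exponent is optimal.

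## 1. Introduction

A generative adversarial network (GAN) [16] trains a generator until a class of discriminators can no longer tell its output from the data. In a WGAN [2], the ideal discriminators are all 1-Lipschitz functions, and in practice they are replaced by neural networks (NNs). Arora et al. [3] showed that a generator can have small loss against small NNs while remaining far from the target. Most error bounds in Wasserstein distance therefore ask the discriminators to approximate every Lipschitz function.

Gao, Ng and Zhou [12] carried out this analysis for GroupSort discriminators [1, 26] of width $W_f$ and depth $D_f$. Their generators are $L$-Lipschitz ReLU NNs from $\mathbb R^r$ to $\mathbb R^d$ of width $W_g$ and depth $D_g$, trained with $m$ source samples and $n$ data. Write $K_g=W_g^2D_g$ and $N_f=\min\{W_f,2^{D_f}\}$. For $d,r\ge3$ and $L$ large enough, their main theorem bounds the expected Wasserstein error by a multiple of
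$$K_g^{-1/d}+Lm^{-1/r}+n^{-1/d}+L\,N_f^{-1/(2d^2)}.\tag{1.1}$$
The first three terms are also their bound for the ideal WGAN. From the fourth they infer that discriminators need more capacity than generators.

Huang et al. [18] and Jiao et al. [19] reach the minimax rate $n^{-1/d}$ with ReLU discriminators, and Stéphanovitch et al. [25] obtain faster rates for smooth targets. In these results the discriminator grows polynomially with $n$. González-Sanz et al. [15] recently proved nearly optimal approximation rates for GroupSort NNs. Better approximation rates can reduce the fourth term of (1.1), but they cannot make it vanish for a fixed architecture.

The closest work on fixed discriminators is by Zhang et al. [29]. Using a result of Bach [4], they showed that on the unit ball the loss of one ReLU neuron controls the Wasserstein distance with exponent $2/(d+3)$, up to a logarithm. Their resulting rate is $n^{-1/(d+3)}$, and the generator error is left unestimated. Gerber et al. [13] obtained near-minimax rates in total variation for smooth densities with half-space discriminators. Colasanto et al. [9] studied point approximation in energy distances and compared these with the Wasserstein distance. Table 1 collects the most relevant bounds.

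**Table 1.** Wasserstein error bounds for $d,r\ge3$ and exact optimization. Here $d_{\mathcal F}$ is the neural net distance.

| Method | Discriminator | Upper bound |
|---|---|---|
| Gao et al. [12] | GroupSort | $K_g^{-1/d}+Lm^{-1/r}+n^{-1/d}+LN_f^{-1/(2d^2)}$ |
| Huang et al. [18], Jiao et al. [19] (bounded target, $K_g\gtrsim n$, large $m$) | ReLU, growing with $n$ | $n^{-1/d}$ |
| Zhang et al. [29] (unit ball, $m=\infty$) | one ReLU neuron | $(\inf_g d_{\mathcal F})^{2/(d+3)}+n^{-1/(d+3)}$, up to logarithms |
| Theorem 3.10 ($L\ge K_g^{2+3/d}$) | any fixed GroupSort architecture | $K_g^{-1/d}+Lm^{-1/r}+n^{-1/d}$ |

### 1.1. Our contributions

(i) We remove the fourth term of (1.1) for every fixed discriminator architecture, with no logarithmic loss in the other terms (Theorem 3.10). In particular, one sorting unit attains the minimax rate (Corollary 3.15).

(ii) We bound the dependence of the constant on the architecture. We also determine the cost of inexact optimization, which reconciles (i) with [3] (Remark 3.13).

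(iii) For arbitrary generator classes and arbitrary $L$, we replace the fourth term by one that vanishes together with the first three, uniformly in the architecture (Theorem 3.3). This implies (1.1) without the tail condition of [12].

Two estimates lie behind (i). A loss $\Delta$ against one sorting unit forces a Wasserstein error $O(\Delta^{2/(d+3)})$. On the other hand, $K$ well-chosen atoms achieve loss $O(K^{-(d+3)/(2d)})$ against any fixed architecture. The exponents multiply to $1/d$. The second estimate extends the zonoid approximation theorems of Matoušek [22] and Siegel [23] from one neuron to deep networks. The same two exponents meet in Bach's analysis of function approximation by shallow networks [4].

Section 2 fixes the setting, Section 3 contains the results and their proofs, and Section 4 concludes. Appendix A covers other discriminators.

## 2. Background and preliminaries

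### 2.1. Notation

The target distribution $\nu$ is on $\mathbb R^d$ with $d\ge2$, and the source distribution $\pi$ is on $\mathbb R^r$. Their empirical measures, formed from independent samples, are $\hat\nu_n$ and $\hat\pi_m$. The law of $g(Z)$ for $Z\sim\pi$ is $g_\#\pi$.

We write $|x|$ and $|x|_\infty$ for the Euclidean and maximum norms, $B$ for the closed unit ball, and $M_3(\nu)=\int|x|^3d\nu$. For a signed measure $\sigma$, we put $\langle f,\sigma\rangle=\int f\,d\sigma$ and denote its total variation measure by $|\sigma|$. Cubes are closed and axis-parallel, and $5Q$ is the concentric fivefold dilation of $Q$. We set
$$\alpha=\frac{d+3}{2d},\qquad \rho_k(n)=\begin{cases}n^{-1/2},&k=1,\\ n^{-1/2}\log(1+n),&k=2,\\ n^{-1/k},&k\ge3.\end{cases}$$
Positive constants $C,c$ depend only on $d$. Constants hidden by $\lesssim$ may also depend on $r$ and on the moment and density bounds assumed below. They never depend on the architectures, $L$, $m$, $n$ or $\tau$.

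### 2.2. Wasserstein distance and Wasserstein GANs

For a symmetric function class $\mathcal F$, let
$$d_{\mathcal F}(\mu,\nu)=\sup_{f\in\mathcal F}\langle f,\mu-\nu\rangle .$$
Taking all 1-Lipschitz functions gives the Wasserstein distance $\mathbf{Wass}_1$.

As in [12], the generator class $\mathcal G$ consists of the ReLU NNs $g:\mathbb R^r\to\mathbb R^d$ with width $W_g$ and $D_g$ affine layers that are $L$-Lipschitz and satisfy $|g(0)|\le M$. Here $L\ge1$ and $M\ge0$. The trained generator is any measurable choice of $\hat g\in\mathcal G$ such that
$$d_{\mathcal F}(\hat g_\#\hat\pi_m,\hat\nu_n)\le \mathrm{val}+\tau,\qquad \mathrm{val}:=\inf_{g\in\mathcal G}d_{\mathcal F}(g_\#\hat\pi_m,\hat\nu_n),\tag{2.1}$$
where $\tau\in[0,1]$ is the optimization error. The estimator of [12] has $\tau=0$. We write $\hat\mu=\hat g_\#\pi$.

### 2.3. GroupSort neural networks

A *sorting unit* maps $(a,b)$ to $(\max\{a,b\},\min\{a,b\})$. For even $W\ge2$ and $D\ge2$, let $\mathcal F(W,D)$ be the class of scalar networks with $D$ affine layers $z\mapsto V_iz+c_i$, separated by layers of $W/2$ sorting units. The constraints are
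$$\|V_1\|_{2,\infty}\le1,\qquad \|V_i\|_\infty\le1\quad(i\ge2).$$
That is, the rows of $V_1$ have Euclidean norm at most one, and all later rows have $\ell_1$-norm at most one. Biases are free. Throughout, $\mathcal F=\mathcal F(W_f,D_f)$. We use three elementary facts.

- Every neuron is a 1-Lipschitz function of $x$. Hence $d_{\mathcal F}\le\mathbf{Wass}_1$.
- A unit with inputs $(a,a)$, $(a,-a)$ or $(a,0)$ computes $a$, $|a|$ or $a_+$. So the classes increase with $W$ and $D$, and they contain $u\cdot x$ and $(u\cdot x-b)_+$ for $|u|\le1$.
- The classes are invariant under negation, addition of constants, and $f\mapsto tf((\cdot-x_0)/t)$ for $t>0$. So $d_{\mathcal F}$ behaves like $\mathbf{Wass}_1$ under translations and dilations.

## 3. Generalization analysis for Wasserstein GANs

Section 3.1 compares $\mathbf{Wass}_1$ with $d_{\mathcal F}$ and derives a bound for arbitrary generators. Section 3.2 proves the main theorem from a quantization estimate, which is established in Section 3.3.

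### 3.1. Arbitrary generators

**Assumption 3.1.** $M_3(\nu)<\infty$ and $M_3(\pi)<\infty$.

**Lemma 3.2 (Convergence of empirical measures [11, Theorem 1]).** *Under Assumption 3.1, $\mathbb E\,\mathbf{Wass}_1(\nu,\hat\nu_n)\lesssim\rho_d(n)$ and $\mathbb E\,\mathbf{Wass}_1(\pi,\hat\pi_m)\lesssim\rho_r(m)$.*

**Theorem 3.3 (Error bound for arbitrary generators).** *Let Assumption 3.1 hold, let $\mathcal G$ be any class of $L$-Lipschitz maps, and put*
$$\mathcal E=\inf_{g\in\mathcal G}\mathbf{Wass}_1(g_\#\pi,\nu)+L\rho_r(m)+\rho_d(n)+\tau .$$
*Then, for all $W_f$ and $D_f$,*
$$\mathbb E\,\mathbf{Wass}_1(\hat\mu,\nu)\lesssim \mathcal E+\mathcal E^{\frac2{d+3}}\big(N_f^{-1/d}\big)^{\frac{d+1}{d+3}}.$$

Under the hypotheses of [12], $\mathcal E$ is bounded by the first three terms of (1.1). The right-hand side is at most $2\mathcal E+N_f^{-1/d}$, so (1.1) follows. Unlike (1.1), it tends to zero with $\mathcal E$ for each fixed discriminator.

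The proof rests on a comparison inequality with two parameters. The number $N$ counts the regions that a discriminator can test simultaneously, and $j$ counts the layers spent on each.

**Definition 3.4.** A pair $(N,j)$ of positive integers is *admissible* if $N=j=1$, or if $N=pq$ for positive integers $p,q$ with
$$(2d+6)p\le W_f,\qquad q(j+2d+4)+\lceil\log_2p\rceil+2\le D_f.\tag{3.1}$$
For $0<\eta\le1$, put $A_j(\eta)=\eta^{-d/2}\big(1+(2^j\eta)^{-1/2}\big)$.

**Proposition 3.5 (Comparison of distances).** *Let $(N,j)$ be admissible. Let $\mu,\nu$ be probability measures such that $\mu$ has a first moment and $M_3(\nu)\le S^3$, where $S>0$. Then, for $0<\eta\le1$,*
$$\mathbf{Wass}_1(\mu,\nu)\le C\big(SN^{-1/d}\eta+A_j(\eta)\,d_{\mathcal F}(\mu,\nu)\big).$$

We need three lemmas. The first averages over translates and dilates of a test function, as in Beck's Fourier method [5].

**Lemma 3.6 (Sawtooth tests).** *Let $\sigma$ be a signed measure on $B$ of total mass zero, and let $\Delta=\sup_{f\in\mathcal F(2,j+1)}\langle f,\sigma\rangle$. For every 1-Lipschitz $\phi$ and $0<\eta\le1$,*
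$$|\langle\phi,\sigma\rangle|\le C\big(\eta|\sigma|(B)+A_j(\eta)\Delta\big).$$

*Proof.* Subtracting $\sum_i\langle x_i,\sigma\rangle(\delta_{e_i}-\delta_0)$ from $\sigma$ changes its total variation, and its pairing with any 1-Lipschitz function, by at most $2d\Delta$. So we may assume that $\sigma$ annihilates affine functions.

For a unit vector $u$, the function $h(b)=\langle|u\cdot x-b|,\sigma\rangle$ then vanishes outside $[-1,1]$. Its Fourier transform satisfies $|\widehat h(\omega)|=2|\widehat\sigma(\omega u)|/\omega^2$.

Let $P=2^i$ with $0\le i<j$, and let $s>0$. The sawtooth obtained from $|t|$ by applying $z\mapsto|z-2^ls|$ for $l=i-1,\dots,0$ uses $i+1$ sorting layers. Up to a sign and an additive constant, it equals $\sum_{|l|<P}(-1)^l|t-ls|$. Hence
$$\Big|\sum_{|l|<P}(-1)^lh(b+ls)\Big|\le\Delta\qquad\text{for all }b.$$
If $s\le7/P$, the sum vanishes for $|b|>8$. Plancherel's identity gives
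$$\int|\widehat h(\omega)|^2\,\Big|\sum_{|l|<P}(-1)^le^{\mathrm ils\omega}\Big|^2d\omega\le C\Delta^2 .$$
Average over $s\in(0,7/P]$. The second factor is periodic in $s$ with mean $2P-1$. For $|\omega|\ge P$ the interval contains a full period, so the average is at least $P/2$. Therefore
$$\int_{|\omega|\ge P}|\widehat\sigma(\omega u)|^2\omega^{-4}d\omega\le C\Delta^2/P .$$
For $P=1$ the second factor equals one, so this bound holds for the integral over all of $\mathbb R$. Polar coordinates and a dyadic decomposition now give
$$\int_{|\xi|\le1/\eta}\frac{|\widehat\sigma(\xi)|^2}{|\xi|^2}d\xi\le C\Delta^2\sum_{1\le2^i\le1/\eta}\frac{2^{i(d+1)}}{\min\{2^i,2^{j-1}\}}\le CA_j(\eta)^2\Delta^2 .$$

After subtracting a constant and cutting off outside $B$, the function $\phi$ is $C$-Lipschitz and supported in $2B$. Convolve it at scale $\eta$ with a Schwartz kernel of integral one whose Fourier transform is supported in $B$. The result $\phi_\eta$ satisfies $\|\phi-\phi_\eta\|_\infty\le C\eta$. By the Cauchy–Schwarz inequality, $|\langle\phi_\eta,\sigma\rangle|\le C\|\nabla\phi\|_2A_j(\eta)\Delta$. ∎

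Call a function *elementary* if it is a cone $a-|x-y|_\infty$, or if it equals $\pm G$ with
$$G=\frac12\Big|\frac{f+b_y}2-t\Big|-\frac12\Big|\frac{f-b_y}2-t\Big|,\qquad b_y(x)=\min\{h,(2h-|x-y|_\infty)_+\},\tag{3.2}$$
where $\sqrt d\,f\in\mathcal F(2,j+1)$, $h>0$ and $t\in\mathbb R$. Averaging $G$ over $t$ will multiply $f$ by the window $b_y$. This is a randomized form of the polarization used for products in [28, 15].

**Lemma 3.7 (Maxima of elementary functions).** *Under (3.1), the maximum of $0$ and at most $N=pq$ elementary functions belongs to $\mathcal F$.*

*Proof.* Split the network into $p$ lanes of $d+3$ units. In each lane, $d$ units carry $x$, one carries a running maximum started at $0$, and two do the computation. The first sorting layer initializes them.

An elementary function is added to the running maximum in at most $j+2d+4$ layers. We use $2d$ layers for $|x-y|_\infty$, two for $b_y$, $j$ for $f$, one for the two absolute values, and one for the update. All rows have $\ell_1$-norm at most one. For $f$, this follows by dividing the first matrix and all biases of $\sqrt d\,f$ by $\sqrt d$.

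Each lane handles $q$ functions, and $\lceil\log_2p\rceil$ further layers merge the lanes. By (3.1), at most $D_f-1$ sorting layers are used. ∎

In the next two proofs, $\sigma=\mu-\nu$ and $\Delta=d_{\mathcal F}(\mu,\nu)$.

**Lemma 3.8 (Local comparison).** *Let $(N,j)$ be admissible, let $Q$ be a cube of side $\ell$, and let $h\ge\ell N^{-1/d}$. If $\phi$ is 1-Lipschitz, supported in $Q$ and bounded in absolute value by $h$, then for $0<\eta\le1$,*
$$|\langle\phi,\sigma\rangle|\le C\big(h\eta\,|\sigma|(5Q)+A_j(\eta)\Delta\big).$$

*Proof.* By scaling, take $Q=[0,1]^d$.

*Case 1: $N=j=1$.* Here $h\ge1$. We adapt the Radon transform argument of [21] to the whole space. Let $\phi_\eta$ be a mollification of $\phi$ by a smooth kernel supported in $\eta B$. Then $|\langle\phi-\phi_\eta,\sigma\rangle|\le\eta|\sigma|(5Q)$.

The functions $\phi_\eta$ and $x_i\phi_\eta$ are supported in $5Q$, and their derivatives of order $l\ge1$ are $O(\eta^{1-l})$. By interpolation, their norms in the Sobolev space $H^s$ with $s=(d+3)/2$ are at most $C\eta^{-(d+1)/2}$.

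Fourier inversion in polar coordinates gives
$$\phi_\eta(x)=\int_{|u|=1}\psi_u(u\cdot x)\,du,\qquad\widehat{\psi_u}(\omega)=c|\omega|^{d-1}\widehat{\phi_\eta}(\omega u).$$
Using $\|v\|_1\le C(\|\widehat v\|_2+\|\partial_\omega\widehat v\|_2)$ with $v=\psi_u''$, we obtain
$$\int_{|u|=1}\|\psi_u''\|_1^2\,du\le C\Big(\|\phi_\eta\|_{H^s}^2+\sum_i\|x_i\phi_\eta\|_{H^s}^2\Big)\le C\eta^{-(d+1)}.$$
Since $\psi_u'$ vanishes at infinity, $|\psi_u'(0)|\le\|\psi_u''\|_1$. Taylor's formula
$$\psi_u(t)=\psi_u(0)+\psi_u'(0)t+\int_0^\infty(t-b)_+\psi_u''(b)\,db+\int_{-\infty}^0(b-t)_+\psi_u''(b)\,db$$
then shows that $|\langle\psi_u(u\cdot x),\sigma\rangle|\le2\|\psi_u''\|_1\Delta$. Integrating over $u$ gives $|\langle\phi_\eta,\sigma\rangle|\le CA_1(\eta)\Delta$.

*Case 2: (3.1) holds.* If $h\ge1$, replace $h$ by $1$, which still bounds $|\phi|$. Otherwise replace it by $1/\lfloor1/h\rfloor\in[h,2h]$. Now $1/h$ is an integer and $h^{-d}\le N$.

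For $y\in h\mathbb Z^d\cap Q$, put $\phi_y=\phi\prod_i(1-|x_i-y_i|/h)_+$. These functions are $C$-Lipschitz and sum to $\phi$. Let $Q_y=y+[-2h,2h]^d\subset5Q$, let $y'$ be a corner of $Q_y$, and set
$$\sigma_y=(b_y/h)\sigma-\langle b_y/h,\sigma\rangle\delta_{y'},\qquad\Delta_y=\sup_{f\in\mathcal F(2,j+1)}\langle f,\sigma_y\rangle .$$
The measure $\sigma_y$ has mass zero and is supported in $Q_y$. Moreover $\langle\phi_y,\sigma\rangle=\langle\phi_y,\sigma_y\rangle$. Lemma 3.6, rescaled, gives
$$|\langle\phi_y,\sigma\rangle|\le C\big(h\eta|\sigma|(Q_y)+A_j(\eta)\Delta_y\big).$$
The cubes $Q_y$ have bounded overlap, so it remains to prove $\sum_y\Delta_y\le C\Delta$.

Choose any $f_y\in d^{-1/2}\mathcal F(2,j+1)$ with $f_y(y')=0$, and let $G_{y,t}$ be the function (3.2) built from $f_y$. It vanishes outside $Q_y$. On $Q_y$ we have $|f_y\pm b_y|/2\le3h$. If $t$ is uniform on $[-3h,3h]$ and $|a|\le3h$, then $\mathbb E_t|a-t|=(a^2+9h^2)/(6h)$. Hence $\mathbb E_tG_{y,t}=f_yb_y/(12h)$, and
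$$\langle f_y,\sigma_y\rangle=12\,\mathbb E_t\langle G_{y,t},\sigma\rangle .$$
Each residue class modulo $5h\mathbb Z^d$ contains at most $N$ of the points $y$, and their cubes are disjoint. Within one class, therefore,
$$\sum_yG_{y,t}=\max\{0,\max_yG_{y,t}\}-\max\{0,\max_y(-G_{y,t})\}.$$
Both maxima belong to $\mathcal F$ by Lemma 3.7. Summing over the $5^d$ classes gives $\sum_y\langle f_y,\sigma_y\rangle\le24\cdot5^d\Delta$. Taking the supremum over all $f_y$ finishes the proof. ∎

*Proof of Proposition 3.5.* By scaling, take $S=1$. Testing with the functions $(\pm x_i-R/2)_+\in\mathcal F$ transfers the tail bound of $\nu$ to $\mu$:
$$\int_{|x|_\infty\ge R}|x|\,d|\sigma|\le C(R^{-2}+\Delta),\qquad R\ge1.\tag{3.3}$$
By taking positive and negative parts, it suffices to bound $|\langle f,\sigma\rangle|$ for 1-Lipschitz $f\ge0$ with $f(0)=0$.

Let $a=6N^{-1/d}$. Let $Y$ be the union of the grids $4^ka\mathbb Z^d\cap[-2^k,2^k]^d$ over all $k\ge0$ with $2^ka\le1$. Then $|Y|\le2(3/a)^d\le N$, and $Y$ is empty if $N=1$. Put
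$$\psi(x)=\max\Big\{0,\max_{y\in Y}\big(f(y)-\sqrt d\,|x-y|_\infty\big)\Big\}.$$
Lemma 3.7 gives $|\langle\psi,\sigma\rangle|\le\sqrt d\,\Delta$. The remainder $e=f-\psi$ is $C$-Lipschitz and satisfies $0\le e\le|x|$. On $[-2^k,2^k]^d$ it also satisfies $e\le Ch_k$, where $h_k=4^kN^{-1/d}$. To see this, use the nearest grid point if $2^ka\le1$, and $e\le|x|$ otherwise.

Take a Whitney partition of unity $\{\theta_{k,i}\}$, indexed by $k\ge0$ and $1\le i\le C$, with these properties:

- $\theta_{k,i}\ge0$ is $C2^{-k}$-Lipschitz and supported in a cube $Q_{k,i}$ of side $2^k$;
- on $5Q_{k,i}$ we have $|x|_\infty\le C2^k$, and also $|x|_\infty\ge2^k$ if $k\ge1$.

Each $e\theta_{k,i}$ is then $C$-Lipschitz and bounded by $Ch_k$.

By (3.3), the terms with $4^{-k}<\Delta$ contribute at most $C\Delta$ in total to $|\langle e,\sigma\rangle|$. For the other $k$, (3.3) gives $|\sigma|(5Q_{k,i})\le C8^{-k}$. For such $k$, put $\eta_k=2^{k/2}\eta$. If $\eta_k\le1$, Lemma 3.8 with parameter $\eta_k$ gives
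$$|\langle e\theta_{k,i},\sigma\rangle|\le C\big(2^{-k/2}N^{-1/d}\eta+2^{-kd/4}A_j(\eta)\Delta\big).$$
If $\eta_k>1$, the same inequality follows from the trivial bound $Ch_k8^{-k}$. Summing over $k$ and $i$ proves the proposition. ∎

*Proof of Theorem 3.3.* Since $\hat g$ is $L$-Lipschitz,
$$\mathbf{Wass}_1(\hat\mu,\nu)\le L\,\mathbf{Wass}_1(\pi,\hat\pi_m)+\mathbf{Wass}_1(\hat g_\#\hat\pi_m,\hat\nu_n)+\mathbf{Wass}_1(\hat\nu_n,\nu).$$
Apply Proposition 3.5 to the middle term with $S=1+M_3(\hat\nu_n)$, and take expectations. For every admissible $(N,j)$ and $0<\eta\le1$, we get
$$\mathbb E\,\mathbf{Wass}_1(\hat\mu,\nu)\lesssim L\rho_r(m)+\rho_d(n)+N^{-1/d}\eta+A_j(\eta)\,(\mathbb E\,\mathrm{val}+\tau).\tag{3.4}$$
Because $d_{\mathcal F}\le\mathbf{Wass}_1$, Lemma 3.2 gives $\mathbb E\,\mathrm{val}+\tau\lesssim\mathcal E$.

Take $j=1$ and $N=\max\{1,\lfloor\min\{W_f/(2d+6),2^{D_f-2d-7}\}\rfloor\}$. This pair is admissible, and $N\ge cN_f$. Since $A_1(\eta)\le2\eta^{-(d+1)/2}$, the choice $\eta=\min\{1,(\mathcal EN^{1/d})^{2/(d+3)}\}$ proves the theorem. ∎

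### 3.2. ReLU generators: removing the discriminator term

The last proof bounded the optimal loss by a Wasserstein distance. ReLU generators can achieve a much smaller loss.

**Assumption 3.9.** The first coordinate of $Z\sim\pi$ has a density bounded by a constant $\beta$. Moreover, $W_g\ge7d+1$ and $D_g\ge3$.

Standard Gaussian and uniform sources satisfy the density condition.

**Theorem 3.10 (Error bound without a discriminator term).** *Let Assumptions 3.1 and 3.9 hold, and let $L\ge(W_g^2D_g)^{2+3/d}$. Then every solution of (2.1) satisfies*
$$\mathbb E\,\mathbf{Wass}_1(\hat\mu,\nu)\lesssim\kappa\Big[W_g^{-2/d}D_g^{-1/d}+\tau^{2/(d+3)}\Big]+L\rho_r(m)+\rho_d(n),\tag{3.5}$$
*where $\kappa$ may be chosen in any of the following ways.*

*(a) For all $W_f$ and $D_f$, $\kappa$ is a constant depending only on $d,W_f,D_f$.*

*(b) If $D_f=2$, then $\kappa=1$ for every width.*

*(c) If $W_f\ge2d+6$, then $\kappa=\big(W_f\log(W_gD_g)\big)^{2/(d+2)}$ for every depth.*

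*For smaller $L\ge1$, the same bound holds with $L^{-1/(2d+3)}$ added inside the brackets.*

Sketch of proof: We approximate $\hat\nu_n$ in $d_{\mathcal F}$ by a measure with about $W_g^2D_g$ atoms, and we realize that measure approximately by a generator. The resulting bound on $\mathrm{val}$ cancels the factor $A_j(\eta)$ in (3.4). The two steps are stated next.

For real $k\ge1$, define
$$E_0(k)=k^{-1/d},\qquad E_1(k)=\Gamma k^{-\alpha},$$
$$E_2(k)=\big(W_f^2D_f\log(kW_fD_f)\big)^{1/2}\,k^{-\frac12-\frac1d}\,\min\{1,2^{D_f}k^{-1/d}\}^{1/2}.$$
Here $\Gamma=\Gamma(d,W_f,D_f)\ge1$ is fixed in the proof of Lemma 3.19. Each $E\in\{E_0,E_1,E_2\}$ satisfies
$$E(k)\ge k^{-\alpha},\qquad (k/k')^{5/4}\le E(k')/E(k)\le(k/k')^{1/d}\quad(1\le k\le k').\tag{3.6}$$

**Proposition 3.11 (Quantization in the neural net distance).** *Let $E\in\{E_0,E_1,E_2\}$ and $K\ge1$. For every probability measure $\nu$ with $M_3(\nu)<\infty$, there is a probability measure $\gamma$ with at most $K$ atoms, all of norm at most $2K^{\alpha/2}$, such that*
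$$d_{\mathcal F}(\gamma,\nu)\le C(1+M_3(\nu))E(K).$$

The proof is in Section 3.3.

**Lemma 3.12 (Generating a discrete measure).** *There is $c_0=c_0(d)\in(0,1]$ with the following property. Let Assumption 3.9 hold, and let the probability measure $\gamma$ have $k\le\max\{1,c_0K_g\}$ atoms, all of norm at most $R$. Then some $g\in\mathcal G$ satisfies*
$$\mathbf{Wass}_1(g_\#\pi,\gamma)\le\frac{2\beta kR^2}L,\qquad\mathbb E\,\mathbf{Wass}_1(g_\#\hat\pi_m,\gamma)\le\frac{2\beta kR^2}L+R\sqrt{k/m}.$$

*Proof.* We modify the construction of Yang et al. [27]. Their Lemma 3.1 concerns continuous piecewise linear maps $\mathbb R\to\mathbb R^d$ that are constant on both unbounded pieces. It represents every such map with at most
$$(W_g-d-1)\Big\lfloor\frac{W_g-d-1}{6d}\Big\rfloor\Big\lfloor\frac{D_g-1}2\Big\rfloor+2$$
breakpoints by a ReLU NN of width $W_g$ with $D_g$ affine layers. For small $c_0$, this number is at least $3k$.

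Write $\gamma=\sum_iw_i\delta_{y_i}$. Cut $\mathbb R$ into intervals to which $Z_1$ assigns masses $w_i$, and let $\bar g$ equal $y_i$ on the $i$th interval. Let $T$ consist of the $k-1$ cut points and $0$. Define
$$g(z)=\bar g(z_1)\min\{1,L\operatorname{dist}(z_1,T)/R\}.$$
This map is $L$-Lipschitz, vanishes at $0$, and has at most $3k$ breakpoints in $z_1$. So $g\in\mathcal G$.

The event $g(Z)\ne\bar g(Z_1)$ has probability at most $2\beta kR/L$. Hence $\mathbb E|g(Z)-\bar g(Z_1)|\le2\beta kR^2/L$. The empirical interval frequencies $\hat w_i$ satisfy $\sum_i\mathbb E|\hat w_i-w_i|\le\sqrt{k/m}$. Both claims follow. ∎

*Proof of Theorem 3.10.* Put
$$K=\min\{K_g,\ L^{1/(1+2\alpha)},\ \tau^{-1/\alpha}\}\ge1,\qquad\varepsilon=K^{-1/d}.$$
Since $1+2\alpha=2+3/d$, we have $\varepsilon=\max\{K_g^{-1/d},L^{-1/(2d+3)},\tau^{2/(d+3)}\}$.

Condition on the data. Apply Proposition 3.11 to $\hat\nu_n$ with $\max\{1,c_0K\}$ in place of $K$. Then apply Lemma 3.12 with $R=2K^{\alpha/2}$. Using (3.6) and $\mathbb EM_3(\hat\nu_n)=M_3(\nu)$, we get
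$$\mathbb E\,\mathrm{val}+\tau\lesssim E(K)+K^{1+\alpha}/L+\tau+K^{(1+\alpha)/2}m^{-1/2}\lesssim E(K)+K^{(1+\alpha)/2}m^{-1/2}.$$
For $\eta\ge\varepsilon$ we have $A_j(\eta)\le2K^\alpha$. Also $K^{(1+3\alpha)/2}\le L$. So for $\varepsilon\le\eta\le1$, (3.4) becomes
$$\mathbb E\,\mathbf{Wass}_1(\hat\mu,\nu)\lesssim N^{-1/d}\eta+A_j(\eta)E(K)+L\rho_r(m)+\rho_d(n).\tag{3.7}$$
It remains to bound the first two terms by $C\kappa\varepsilon$.

(a) Take $N=j=1$, $\eta=\varepsilon$ and $E=E_1$. Then
$$A_1(\varepsilon)E_1(K)\le2\varepsilon^{-(d+1)/2}\,\Gamma\varepsilon^{(d+3)/2}=2\Gamma\varepsilon .$$

(b) Up to an additive constant, each element of $\mathcal F(W_f,2)$ is a convex combination of elements of $\mathcal F(2,2)$. So $d_{\mathcal F}=d_{\mathcal F(2,2)}$, and (a) applies with $\Gamma(d,2,2)$.

(c) Let $\lambda=\log(3K)$, $\kappa_0=(W_f\lambda)^{2/(d+2)}\le C\kappa$ and $j_0=\lceil\log_2K\rceil+1$. Choose
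$$(N,j)=\begin{cases}\big(1,\ \max\{1,D_f-2d-6\}\big),&D_f\le j_0+2d+6,\\[2pt]\big(\lfloor(D_f-2)/(j_0+2d+4)\rfloor,\ j_0\big),&\text{otherwise.}\end{cases}$$
This pair is admissible, and in both cases
$$D_f\le CN\lambda,\qquad \min\{1,2^{D_f}\varepsilon\}\le C2^j\varepsilon.\tag{3.8}$$

If $\kappa_0\varepsilon N^{1/d}\ge1$, take $\eta=1$ and $E=E_0$. The two terms are then at most $3\kappa_0\varepsilon$.

Otherwise take $\eta=\kappa_0\varepsilon N^{1/d}\in[\varepsilon,1]$ and $E=E_2$. The first term equals $\kappa_0\varepsilon$. From $\eta\le1$ we get $N\le K$ and $W_f\le K^{(d+2)/(2d)}\le K$. Hence $\log(KW_fD_f)\le C\lambda$, and (3.8) gives
$$A_j(\eta)E_2(K)\le C\eta^{-d/2}W_f\lambda N^{1/2}\varepsilon^{1+d/2}=CW_f\lambda\kappa_0^{-d/2}\varepsilon=C\kappa_0\varepsilon .\qquad∎$$

**Remark 3.13 (The exponent of $\tau$ is optimal).** Fix the discriminator and let $\nu$ be uniform on $B$. Proposition 3.11 gives $\gamma$ with at most $k$ atoms and $d_{\mathcal F}(\gamma,\nu)\le C\Gamma k^{-\alpha}$. A volume count gives $\mathbf{Wass}_1(\gamma,\nu)\ge ck^{-1/d}$. For large $K_g$ and $L$, Lemma 3.12 provides $g\in\mathcal G$ with $\mathbf{Wass}_1(g_\#\pi,\gamma)\le ck^{-\alpha}/2$.

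As $m,n\to\infty$, this $g$ satisfies (2.1) with $\tau=C'\Gamma k^{-\alpha}$, with probability tending to one. Its error is at least $c'(\tau/\Gamma)^{2/(d+3)}$. So the exponent $2/(d+3)$ cannot be increased in Theorem 3.3 or Theorem 3.10. Approximate minimizers can thus be poor, as in [3], while accurate minimizers are not.

**Remark 3.14 (Large generators with small discriminators).** In (1.1), the product $LN_f^{-1/(2d^2)}$ penalizes a large generator however many samples are drawn. In (3.5), $L$ multiplies only $\rho_r(m)$, and source samples can be drawn at will. Our explicit lower bound on $L$ replaces the assumption in [12] that the approximating network of [27] lies in $\mathcal G$. It may demand a larger $L$ than that assumption does, and hence a larger $m$. Theorem 3.3 has no such requirement.

**Corollary 3.15 (Minimax rate with one sorting unit).** *Let Assumptions 3.1 and 3.9 hold, with $d\ge3$ and $W_f=D_f=2$. Suppose that $K_g\gtrsim n$, $L\ge K_g^{2+3/d}$, $L\rho_r(m)\le n^{-1/d}$ and $\tau\le n^{-\alpha}$. Then $\mathbb E\,\mathbf{Wass}_1(\hat\mu,\nu)\lesssim n^{-1/d}$.*

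*Proof.* Substitute into (3.5) with $\kappa=1$. ∎

No estimator has a better worst-case rate, even for targets on the unit cube [24].

### 3.3. The quantization bound by partial coloring

We prove Proposition 3.11 by repeatedly deleting a fixed fraction of the atoms. We use three known tools.

**Lemma 3.16 (Partial coloring [20, Theorem 4]).** *Let $v_1,v_2,\ldots\in\mathbb R^k$ and $t_1,t_2,\ldots\ge0$ satisfy $\sum_le^{-t_l^2/16}\le k/16$. Then some $s\in[-1,1]^k$ has at least $k/2$ coordinates equal to $\pm1$ and satisfies $|s\cdot v_l|\le t_l|v_l|$ for all $l$.*

The statement in [20] has finitely many constraints and coordinates arbitrarily close to $\pm1$. The form above follows by compactness.

**Lemma 3.17 (Spanning paths [8] and cuttings [7]).** *(i) Any $k$ points of $\mathbb R^d$ can be ordered so that every half-space separates at most $Ck^{1-1/d}$ consecutive pairs.*

*(ii) Given $k$ hyperplanes and $1\le t\le k$, one can cover $\mathbb R^d$ by at most $Ct^d$ convex polyhedra, the interior of each meeting at most $k/t$ of the hyperplanes.*

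**Lemma 3.18 (Covering numbers [14, 17]).** *A family of functions that is jointly semialgebraic in its parameters and argument has finite pseudo-dimension. If $T\subset[-b,b]^k$ has pseudo-dimension at most $V$, where $V\ge1$, then for each integer $i\ge1$ it contains a Euclidean $2^{-i}b\sqrt k$-net with at most $e^{CVi}$ elements.*

**Lemma 3.19 (One reduction step).** *Let $E\in\{E_1,E_2\}$, and let $\mu=\sum_{i=1}^kw_i\delta_{x_i}$ be a probability measure on $B$ with $k\ge C$ atoms. There is a probability measure $\mu'$ on at most $(1-c)k$ of these atoms with $d_{\mathcal F}(\mu,\mu')\le CE(k)$.*

*Proof.* Let $X$ be the set of atoms of weight at most $2/k$. Then $|X|\ge k/2$. Only these weights will change.

**The bound $E_1$.** Perturbing along affine dependences within groups that few hyperplanes cross is the method of [22, 23] for one neuron. Steps 2–4 extend it to deep networks.

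*Step 1: groups.* Order $X$ by Lemma 3.17(i). A random half-space $\{u\cdot x\ge b\}$, with $u$ uniform on the sphere and $b$ uniform on $[-1,1]$, separates $x,y\in B$ with probability $c|x-y|$. So the path through $X$ has length at most $Ck^{1-1/d}$.

Cut the path into groups of $d+2$ consecutive points, and keep the shorter half of the groups. We obtain $k'\ge ck$ disjoint groups of diameter at most $Ck^{-1/d}$. Every half-space splits at most $Ck^{1-1/d}$ of them.

In each group $Q$, choose numbers $a_i$ with
$$\sum_{i\in Q}a_i=0,\qquad\sum_{i\in Q}a_ix_i=0,\qquad\max_{i\in Q}|a_i|/w_i=1 .$$
Put $v_f(Q)=\sum_{i\in Q}a_if(x_i)$. Then $|v_f(Q)|\le Ck^{-1-1/d}$ for every $f\in\mathcal F$.

*Step 2: zones.* We construct at most $Ck$ sets of groups, called zones, each of size at most $Ck^{1-1/d}$. The groups split by any one half-space will all lie in a single zone.

Every splitting of $X$ by a half-space is realized by the sign of $x_d-z_1x_1-\dots-z_{d-1}x_{d-1}-z_d$ for an open set of $z\in\mathbb R^d$. Each $x\in X$ thus defines a hyperplane in $z$-space. Apply Lemma 3.17(ii) to these hyperplanes with $t=|X|^{1/d}$. The zone of a polyhedron is the set of groups split by some $z$ in its interior.

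All but $k^{1-1/d}$ points of $X$ keep a constant sign on that interior. A group in the zone therefore either contains an exceptional point or is split by every interior $z$. Each alternative covers at most $Ck^{1-1/d}$ groups.

*Step 3: decomposition.* Freezing the order chosen by every sorting unit makes a network affine. For each frozen pattern and each unit, take the difference of the unit's two inputs. This gives affine functions $\ell_1,\dots,\ell_H$, where $H$ depends only on the architecture. By induction over the layers, $f$ agrees with an affine function on any group that is split by none of the sets $\{\ell_t\ge0\}$. On such a group $v_f(Q)=0$.

Let $v_{f,t}(Q)=v_f(Q)$ if $t$ is the first index for which $\{\ell_t\ge0\}$ splits $Q$, and let it be zero otherwise. Then $v_f=\sum_{t\le H}v_{f,t}$, and each summand is supported in a zone.

*Step 4: chaining.* For a zone $\mathcal Z$, let $T_{\mathcal Z}$ be the set of all vectors $v_{f,t}$ supported in $\mathcal Z$. Their norms are at most
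$$R_0=Ck^{-1-1/d}\big(k^{1-1/d}\big)^{1/2}=Ck^{-\alpha}.$$
The number $v_{f,t}(Q)$ is a semialgebraic function of the network parameters and of $(x_i,a_i)_{i\in Q}$. Its defining formula depends only on $d,W_f,D_f$ and $t$. By Lemma 3.18, $T_{\mathcal Z}$ contains $2^{-i}R_0$-nets of size at most $e^{Vi}$ for $i\ge1$, where $V=V(d,W_f,D_f)$. Use $\{0\}$ as the net at level $0$.

Link each net point at level $i$ to a nearest net point at level $i-1$. The difference has norm at most $2^{1-i}R_0$. Give this difference the threshold $4\sqrt{(V+C')i}$. The sum in Lemma 3.16, taken over all zones and levels, is at most $Ck\sum_{i\ge1}e^{-C'i}$. This is at most $k'/16$ for large $C'=C'(d)$.

We obtain $s\in[-1,1]^{k'}$ with at least half its coordinates equal to $\pm1$. Summing along links and passing to limits gives $|s\cdot v|\le C\sqrt{V+C'}\,R_0$ for all $v\in\bigcup_{\mathcal Z}T_{\mathcal Z}$. Hence $|s\cdot v_f|\le\Gamma k^{-\alpha}$ for all $f\in\mathcal F$, where $\Gamma=CH\sqrt{V+C'}$.

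Both measures $\mu\pm\sum_Qs_Q\sum_{i\in Q}a_i\delta_{x_i}$ are probability measures within distance $\Gamma k^{-\alpha}$ of $\mu$. Each group with $|s_Q|=1$ loses an atom in at least one of them. So one of them loses at least $k'/4$ atoms.

**The bound $E_2$.**

*Step 1: a finite net.* Replace each neuron by its increment from $x=0$, which has absolute value at most one on $B$. Consider a unit with input increments $a,b$ whose inputs at the origin differ by $\vartheta$. Its output increments are
$$\max\{a+\vartheta,b\}-\max\{\vartheta,0\},\qquad\min\{a+\vartheta,b\}-\min\{\vartheta,0\}.$$
On $B$ these do not change when $\vartheta$ is truncated to $[-2,2]$. So $f-f(0)$ on $B$ is determined by at most $CW_f^2D_f$ parameters in $[-2,2]$.

The layers are nonexpansive. Hence, if the parameters of two networks differ by at most $\zeta$, their increments differ by at most $CW_fD_f\zeta$. Thus $\mathcal F$ contains a uniform $k^{-2}$-net $\mathcal F_0$ on $B$, modulo constants, with
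$$\log|\mathcal F_0|\le CW_f^2D_f\log(kW_fD_f).$$

*Step 2: convex parts.* Each $f\in\mathcal F$ is a difference $f_1-f_2$ of convex $2^{D_f-1}$-Lipschitz functions, as observed in [15, Example 3.3]. Indeed, a row of $\ell_1$-norm at most one preserves a common Lipschitz bound on the two parts. A sorting layer at most doubles it, because
$$\max\{a_1-a_2,\,b_1-b_2\}=\max\{a_1+b_2,\,b_1+a_2\}-(a_2+b_2),$$
and minima follow by negation.

At each $x\in X$, choose subgradients $\xi_{f,1}(x)$ and $\xi_{f,2}(x)$ of $f_1$ and $f_2$ as limits of gradients along a common sequence. Then $|\xi_{f,1}-\xi_{f,2}|\le1$.

*Step 3: a subspace close to all networks.* Put
$$J=\Big\lfloor\frac k{256(d+1)}\Big\rfloor,\qquad h=CJ^{-1/d},\qquad\Theta=4kh^2\min\{1,2^{D_f}h\}.$$
We regard functions as vectors in $\mathbb R^X$. We claim that some subspace $U$ of dimension at most $2(d+1)J$ satisfies $\operatorname{dist}(f,U)^2\le2\Theta$ for all $f\in\mathcal F_0$.

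First let $P$ be any probability distribution on $\mathcal F_0$. The map $\xi=2^{-D_f}\mathbb E_P(\xi_{f,1}+\xi_{f,2})$ is monotone and takes values in $B$. We borrow a device from the approximation of convex bodies [10, 6]: partition $X$ into at most $J$ parts, on each of which $x+\xi(x)\in2B$ varies by at most $h$. For $x,y$ in one part, monotonicity gives
$$|x-y|\le h,\qquad0\le(\xi(x)-\xi(y))\cdot(x-y)\le h^2.$$
Fix a base point $y$ in each part, and for $x$ in that part set
$$e_f(x)=f(x)-f(y)-(\xi_{f,1}(y)-\xi_{f,2}(y))\cdot(x-y).$$
Then $|e_f(x)|\le2h$. By convexity, we also have $|e_f(x)|\le\sum_{l=1,2}(\xi_{f,l}(x)-\xi_{f,l}(y))\cdot(x-y)$. Hence $\mathbb E_P|e_f(x)|\le2^{D_f}h^2$, and so $\mathbb E_P\sum_{x\in X}e_f(x)^2\le\Theta$.

Let $\Pi$ be the orthogonal projection onto the functions that are affine on each part. We have shown that $\mathbb E_Pf^\top(I-\Pi)f\le\Theta$. This projection lies in the compact convex set
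$$\{\Pi:\ 0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi\le(d+1)J\}.$$
By the minimax theorem, a single matrix $\Pi$ in this set satisfies $f^\top(I-\Pi)f\le\Theta$ for all $f\in\mathcal F_0$. The span $U$ of its eigenvectors with eigenvalue at least $1/2$ proves the claim.

*Step 4: coloring.* Apply Lemma 3.16 in $\mathbb R^X$ with the following constraints:

- threshold $0$ for the vectors $(w_iu_i)_i$, where $u$ runs through a basis of $U+\mathbb R\mathbf 1$;
- threshold $4\sqrt{\log|\mathcal F_0|}$ for the vectors $(w_if_i^\perp)_i$, where $f\in\mathcal F_0$ and $f^\perp$ is the component of $f$ orthogonal to $U$.

The sum in that lemma is at most $k/128+2\le|X|/16$. The resulting $s$ satisfies $\sum_is_iw_i=0$ and
$$\sup_{f\in\mathcal F}\Big|\sum_is_iw_if(x_i)\Big|\le4\sqrt{\log|\mathcal F_0|}\cdot\frac2k\sqrt{2\Theta}+k^{-2}\le CE_2(k).$$
Replace $w_i$ by $(1\pm s_i)w_i$ on $X$. Both signs give probability measures, and one of them deletes at least $|X|/4$ atoms. ∎

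*Proof of Proposition 3.11.* First let $\nu$ be supported in $B$. We find $\gamma$ on $B$ with at most $K$ atoms and $d_{\mathcal F}(\gamma,\nu)\le CE(K)$.

For $E_0$, move the mass to a $CK^{-1/d}$-net. For $E_1$ and $E_2$ with $K\le C$, take $\gamma=\delta_0$. Otherwise, start from a finitely supported measure within Wasserstein distance $E(K)$ of $\nu$. Apply Lemma 3.19 until at most $K$ atoms remain. The numbers of atoms decrease geometrically, so by (3.6) the errors sum to at most $CE(K)$.

Now let $\nu$ be general. If $K<256$, take $\gamma=\delta_0$. Otherwise, let $I$ be the least integer with $2^I\ge K^{\alpha/2}$. Move the mass outside $2^IB$ to the origin, at a cost of at most $M_3(\nu)K^{-\alpha}$.

Split the rest into $S_0=B$ and the shells $S_i=2^iB\setminus2^{i-1}B$ for $1\le i\le I$. Apply the bounded case, rescaled, to the conditional law on $S_i$ with budget $2^{-i-2}K\ge1$. In total, at most $K/2+1\le K$ atoms are used. By (3.6), the error from these pieces is at most
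$$C\sum_{i=0}^I\nu(S_i)\,2^i\,2^{5i/4}E(K)\le C(1+M_3(\nu))E(K).\qquad∎$$

## 4. Conclusion

A GroupSort discriminator need not approximate Lipschitz functions for a WGAN to learn in Wasserstein distance. With a polynomially large Lipschitz bound on the generators, every fixed architecture obeys the three-term bound of the ideal WGAN. The price of a small discriminator is optimization accuracy: to guarantee error $\varepsilon$, the loss must be minimized to within order $\varepsilon^{(d+3)/2}$.

Our results concern solutions of (2.1) and do not say whether gradient methods find them. We also do not know whether $\kappa$ must depend on the width when $D_f\ge3$, or how far the lower bound on $L$ can be reduced.

## Appendix A. Other grouping sizes and ReLU discriminators

**Theorem A.1.** *Theorem 3.10(a) remains true, with all constants allowed to depend on the discriminator class, for each fixed architecture with at least one hidden layer of either of the following kinds:*

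- *GroupSort NNs with the constraints of Section 2.3 and any grouping size at least two;*
- *ReLU NNs with weights clipped to an interval $[-a,a]$, $a>0$, and free biases.*

*Proof.* Either class $\mathcal F'$ is symmetric, uniformly Lipschitz, and invariant under the dilations of Section 2.3. It contains a fixed positive multiple of every $(u\cdot x-b)_+$ with $|u|\le1$. Since $\max\{y,z\}=z_+-(-z)_++(y-z)_+$, it follows that
$$c'\,d_{\mathcal F(2,2)}\le d_{\mathcal F'}\le C'\,\mathbf{Wass}_1 ,$$
with constants depending on the class. Proposition 3.5, applied to $\mathcal F(2,2)$, then gives (3.4) with $N=j=1$.

The proof of the bound $E_1$ uses only the Lipschitz bound, semialgebraicity, and the fact that a bounded number of affine comparisons determine the activation pattern. These properties hold for both classes. The proof of Theorem 3.10(a) therefore applies unchanged. ∎
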